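# Safe Policy Improvement on Data Streams: Near-Linear Total Time by Randomized Sweeping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe Policy Improvement with Baseline Bootstrapping (SPIBB) computes a policy from a fixed dataset, but a deployed baseline keeps producing data. Dynamic programming then pays for the whole dataset at every update, while tree search pays a worst-case price exponential in the horizon at every decision. We show that both costs can be avoided. Our algorithm, RS-SPIBB, holds after every trajectory a policy that is $\epsilon$-optimal, at every state, for the SPIBB problem of the current dataset. On independent baseline trajectories from any finite environment, its expected amortized cost is $\tilde O(H^3/\epsilon)$ per transition, where $H$ is the effective horizon. The same bound holds for any dataset presented in random order, and it grows by a factor $k$ for $k$ successive randomly ordered blocks. Under the Strong Exponential Time Hypothesis, neither the exponent of $k$ nor that of $1/\epsilon$ in our general bound can be lowered. We also show that sweeping with a deterministic threshold, the standard incremental method, does not achieve near-linear total time.

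## 1 Introduction

When experimenting with a running system is too risky, a better controller must be learned from the logs of the existing one. Safe Policy Improvement (SPI) studies how to do this without falling below the performance of that baseline (Thomas et al. 2015; Petrik et al. 2016). SPIBB (Laroche et al. 2019) optimizes in the maximum likelihood model and keeps the baseline's probabilities on rarely observed state-action pairs.

Bianchi et al. (2025) give two ways to scale this computation. SDP-SPIBB restricts dynamic programming to the part of the model supported by data. MCTS-SPIBB searches from the current state. The authors point to data streams as a weakness of the first method, whose cost grows with the data collected. The second avoids that growth, but its error bound is exponential in the search depth. This suggests a question: *can the SPIBB policy be kept up to date at a cost per transition that is polynomial in the horizon and essentially independent of the sizes of the state space and the dataset?*

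There are reasons to expect a negative answer. In a large domain most counts are small, so one trajectory can rewrite a row of the model and alter decisions far upstream. Re-solving at widely spaced times therefore does not suffice. Moreover, Papadimitriou and Peng (2023) prove that tracking the optimal value under changes to single rows requires nearly linear time per change, unless the Strong Exponential Time Hypothesis (SETH) fails.

We show that the answer is nevertheless positive for the streams that a baseline produces. An optimal value can fall only if the new trajectory damages the policy that is currently optimal. That policy is fixed before the trajectory is drawn, so the expected damage is small. Since values are bounded, they cannot rise much in total either. Our algorithm, Randomized Sweeping SPIBB (RS-SPIBB), skips small updates in a way that preserves this property.

The contributions are: *i)* a bound on the total movement of SPIBB values along a stream; *ii)* an algorithm that is accurate on every stream and takes near-linear expected time on randomly ordered ones; *iii)* conditional lower bounds matching its dependence on the ordering and on the accuracy; *iv)* a counterexample for deterministic threshold sweeping.

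## 2 Background

This section fixes the notation and defines the streaming problem.

### 2.1 Markov Decision Processes

We consider finite sets $S$ and $A$ of states and actions, a known reward function $R$, a known baseline $\pi_0$, and a discount $\gamma\in[0,1)$. Let $H=1/(1-\gamma)$. Rewards are scaled so that $|R|\le 1-\gamma$, which puts all values in $[-1,1]$. The accuracy is $\epsilon\in(0,1]$. Norms are maximum norms, and $\tilde O$ hides polylogarithmic factors.

### 2.2 Safe Policy Improvement with Baseline Bootstrapping

Let $N_t(s,a,s')$ and $N_t(s,a)$ be the counts at time $t$. The estimated model is $T_t(s'\mid s,a)=N_t(s,a,s')/N_t(s,a)$. As in Bianchi et al. (2025), an unobserved pair has a zero row.

Fix a threshold $N_\wedge\ge1$. The bootstrapped actions at $s$ are $\mathcal B_t(s)=\{a:N_t(s,a)<N_\wedge\}$. The admissible class $\Pi_t$ consists of the policies that agree with $\pi_0$ on all bootstrapped pairs. Counts only grow, so $\Pi_{t-1}\subseteq\Pi_t$.

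For $v\in[-1,1]^S$, define
$$Q_t^v(s,a)=R(s,a)+\gamma\sum_{s'}T_t(s'\mid s,a)v(s'),\qquad \mathcal L_t^\pi v(s)=\sum_a\pi(s,a)Q_t^v(s,a).$$
The SPIBB backup $\mathcal L_tv=\max_{\pi\in\Pi_t}\mathcal L_t^\pi v$ is
$$\mathcal L_tv(s)=\sum_{a\in\mathcal B_t(s)}\pi_0(s,a)Q_t^v(s,a)+\Big(\sum_{a\notin\mathcal B_t(s)}\pi_0(s,a)\Big)\max_{a\notin\mathcal B_t(s)}Q_t^v(s,a).\tag{1}$$
The second term is zero if every action is bootstrapped. A policy attaining the maximum at all states is *greedy* for $v$.

These operators are monotone $\gamma$-contractions of $[-1,1]^S$. Their fixed points are $V_t^\pi$ and $V_t$, and $V_t$ is the value of the SPIBB policy. We write $Q_t=Q_t^{V_t}$.

### 2.3 Data Streams

The input is an initial table of counts, possibly empty, followed by *records* $t=1,2,\dots$. A record is a nonempty list of transitions, typically one trajectory. We use three size parameters:

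- $L$ bounds the total number of streamed transitions.
- $G$ bounds the number of distinct triples $(s,a,s')$ in the table and the stream together.
- $U\ge\max(L,G,2)$ is known to the algorithm and enters only through its logarithm.

A *$k$-block stream* consists of $k$ consecutive blocks of records. The content of a block may depend arbitrarily on everything before it, including the algorithm's outputs. Within a block, the records arrive in uniformly random order.

Independent baseline trajectories form a one-block stream, after conditioning on their multiset. Collecting data under $k$ successive policies or environments gives $k$ blocks. Blocks of size one allow any order.

## 3 Safe Policy Improvement via Randomized Sweeping

We describe the idea behind RS-SPIBB, then its implementation, and then its guarantees. Complete proofs are in Appendix A.

### 3.1 RS-SPIBB

The algorithm stores a value table $v$ on a grid of spacing $\theta$. Changing $v(s)$ requires visiting all predecessors of $s$, so small changes must be skipped.

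The usual rule waits until the Bellman residual crosses a threshold. This stores up decreases and releases them at predictable moments, which destroys the property described in the introduction. RS-SPIBB instead rounds each decrease to the grid immediately and at random. It slightly overshoots on average, so that rounding errors do not accumulate upward. The overshoot is small enough to be absorbed by the discount. Increases are handled deterministically, after all decreases.

#### 3.1.1 Algorithm

Set
$$\eta=\frac{\epsilon}{2H},\qquad \alpha=\frac1{2H},\qquad \ell=\Big\lceil2\ln\frac{15U^3H^2}{\epsilon}\Big\rceil,\qquad \frac1\theta=\ell\Big\lceil\frac{4H^2}{\epsilon}\Big\rceil,$$
and write $\lfloor x\rfloor_\theta=\theta\lfloor x/\theta\rfloor$. Throughout, $y$ denotes the backup (1) of the current table under the current counts. It changes whenever either of them does.

**Algorithm 1: RS-SPIBB**
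```
 1: load the initial counts;  v ← −1;  Raise()
 2: for each record do
 3:     z ← y                              // backups before the record
 4:     add the record to the counts; update the bootstrapped sets
 5:     Lower();  Raise()

    Lower():
 6: while some s has y(s) < z(s) do
 7:     Δ ← z(s) − y(s);  z(s) ← y(s)
 8:     J ← θ·⌊(1+α)Δ/θ + ξ⌋               // fresh ξ uniform on [0,1)
 9:     w ← max{v(s) − J, −1}
10:     if w > z(s) + η then w ← ⌊z(s)⌋_θ   // safeguard
11:     v(s) ← w

    Raise():
12: while some s has y(s) ≥ v(s) + θ do v(s) ← ⌊y(s)⌋_θ
```

The output $\hat\pi_t$ is the greedy policy for $v$. To act at $s$, draw $a\sim\pi_0(s,\cdot)$. Keep $a$ if it is bootstrapped, and otherwise play the non-bootstrapped action with the largest $Q_t^v(s,\cdot)$.

#### 3.1.2 Complexity

We charge constant time for arithmetic, dictionary access, a random draw, and the evaluation of $R$, $\pi_0$ and $\bar R(s)=\sum_a\pi_0(s,a)R(s,a)$. If $\bar R$ must be computed, this adds $O(|A|)$ once per observed state. Unobserved states have $v(s)=\lfloor\bar R(s)\rfloor_\theta$ and are not stored.

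For each observed pair we store $\sum_{s'}N_t(s,a,s')v(s')$. For each observed state we store the two sums in (1), a heap of its non-bootstrapped action values, and its incoming triples. A new transition then costs $O(1)$ heap operations.

Call a change of $v(s)$ a *move*. It costs $O(1+\deg(s))$ heap operations, where $\deg(s)$ counts the distinct triples ending at $s$. The copy in line 3 is made lazily, and the loops use work lists of the states whose $y$ or $v$ has changed. The total time is therefore
$$O\Big(\log(2|A|)\Big(L+G+\sum_{\text{moves}}\big(1+\deg(s)\big)\Big)\Big).\tag{2}$$
The memory is $O(G)$ words. A decision takes one baseline draw and constant additional time.

#### 3.1.3 Theoretical Analysis

Let $\Lambda=k\big(1+(4\ln G+8)(1+\ln L)\big)$. The first theorem concerns the exact SPIBB values.

**Theorem 3.1 (Stability).** *On a $k$-block stream, every state $s$ satisfies*
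$$\mathbb E\sum_t|V_t(s)-V_{t-1}(s)|\le2+4H\Lambda .$$

*Proof (sketch).* The expected change of each row, given the past, has a common bound whose expected sum is at most $\Lambda$. Evaluating the previous optimal policy in the new model turns this into a bound on decreases. See Appendix A.2. □

The second theorem shows that accuracy needs no assumption on the data.

**Theorem 3.2 (Accuracy).** *For every stream and every outcome of the random draws, after each record $t$ we have $\hat\pi_t\in\Pi_t$, $\|v-V_t\|\le\epsilon/2$, and*
$$V_t^{\hat\pi_t}(s)\ \ge\ V_t(s)-\epsilon\ \ge\ V_t^{\pi_0}(s)-\epsilon\qquad\text{for all }s.$$

*Proof (sketch).* The two loops leave a Bellman residual of at most $\eta$. See Appendix A.3. □

The third theorem is the main result.

**Theorem 3.3 (Total time).** *On a $k$-block stream, the expected total running time of RS-SPIBB is*
$$O\Big(\Big(L+\frac{k\,G\,H^3}{\epsilon}\log^3\frac{UH}{\epsilon}\Big)\log(2|A|)\Big).$$
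*In particular, on independent baseline trajectories with an empty initial table, the expected amortized time per transition is $\tilde O(H^3/\epsilon)$, for every environment, baseline and threshold.*

*Proof (sketch).* Line 8 has no memory, so the argument for Theorem 3.1 applies to the stored table, with discount $(1+\alpha)\gamma$. The overshoot makes the safeguard unlikely ever to be used. Each move has size at least $\theta$, so bounded movement gives a bounded number of moves. See Appendix A.3. □

One run of value iteration costs $\tilde O(GH)$. On a one-block stream, RS-SPIBB thus delivers the solutions for all prefixes at the price of reading the data and $\tilde O(H^2/\epsilon)$ such runs.

## 4 Limits of Scalability

We now ask whether a different algorithm could do better, and whether a simpler one could do as well.

### 4.1 Lower Bounds

The following bounds allow any division of work between update time and decision time. They therefore cover tree search as well as dynamic programming.

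**Theorem 4.1.** *Assume SETH for randomized algorithms. Fix $\gamma=1/2$ and constants $\kappa,\beta\ge0$. Let $s_0$ be a designated state whose baseline actions are all non-bootstrapped. Consider an algorithm that, after each record, names a non-bootstrapped action $a$ at $s_0$ with $\mathbb E[V_t(s_0)-Q_t(s_0,a)]\le\epsilon$, the expectation being over its own randomness. Suppose its expected total time on $k$-block streams of single transitions is $\tilde O(L+Gk^\kappa\epsilon^{-\beta})$. Then:*

*(a) $\kappa\ge1$, even if it only handles $N_\wedge=1$;*

*(b) $\beta\ge1$, even if it only handles $k=1$;*

*(c) $\beta\ge1/2$, even if it only handles $k=1$, $N_\wedge=1$, and initial counts summing to $\tilde O(G)$.*

*Proof (sketch).* The initial table encodes an Orthogonal Vectors instance. The stream makes each query vector, in turn, the most valuable destination. A near-optimal action at $s_0$ then names a vector orthogonal to it, if one exists. See Appendix A.4. □

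### 4.2 Comparison with Prioritized Sweeping

*Threshold sweeping* is the idealized form of prioritized sweeping (Moore and Atkeson 1993; van Seijen and Sutton 2013). It starts from the exact values of the initial model. After each record it sets $v(s)\leftarrow\mathcal L_tv(s)$ at any state whose absolute residual exceeds $\eta$, until none remains.

**Proposition 4.2.** *Let $\gamma=0.99$, $N_\wedge=1$ and $0<\eta\le10^{-5}$. For every integer $K\ge1$ there are an initial dataset and a stream of identical records, with $O(K^2)$ transitions in all, on which threshold sweeping makes at least $2K^3$ backups under every priority rule.*

Identical records form a one-block stream, so RS-SPIBB takes expected time $\tilde O(K^2)$ on this input at fixed accuracy. The construction is in Appendix A.5.

### 4.3 Discussion

Our guarantees concern the estimated model, as do the convergence results of Bianchi et al. (2025). We prove no new statistical bound. Any bound on model error that holds uniformly over $\Pi_t$ applies to $\hat\pi_t$, with an additional optimization loss of $\epsilon$.

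The running time is amortized, and a single record may change every entry of the table. Part (b) of Theorem 4.1 uses a large threshold and large initial counts. Part (c) shows that polynomial dependence on $1/\epsilon$ persists without them. We report no experiments.

## 5 Related Work

The relevant literature concerns SPI, incremental planning, and dynamic algorithms.

### 5.1 Safe Policy Improvement

Most SPI theory studies how much data is needed (Petrik et al. 2016; Laroche et al. 2019; Wienhöft et al. 2023). Castellini et al. (2023) and Bianchi et al. (2025) study the cost of solving the problem for one dataset. We study the cost of solving it for every prefix of a stream.

### 5.2 Incremental Planning

Propagating changes to predecessors is the idea of prioritized sweeping (Moore and Atkeson 1993). Our bookkeeping uses the small backups of van Seijen and Sutton (2013). The incremental learners of Strehl et al. (2006) have cheap updates, but their guarantees concern the agent's own trajectory.

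The closest work is Papadimitriou and Peng (2023). Besides their hardness result for general changes, they give a fast lazy algorithm for inserting actions with fixed transition laws, where optimal values only increase. They also show that high accuracy is hard under insertions. Estimation from data keeps changing existing rows, so it falls outside their positive result. To our knowledge, Theorem 3.3 is the first near-linear bound for this case.

### 5.3 Dynamic Algorithms

Bahmani et al. (2010) use the small expected effect of a randomly ordered edge arrival to maintain PageRank, and Zhang et al. (2016) analyze push methods on changing graphs. Wang et al. (2020) round small pushes at random in a static PageRank computation. These problems are linear. The new ingredients here handle the maximum over actions: a one-sided perturbation bound, and a biased rounding rule that preserves it.

Our lower bounds follow the pattern of reductions in Abboud and Vassilevska Williams (2014), Dahlgaard (2016), and Papadimitriou and Peng (2023). We add ways to schedule the queries through counts alone, including in random order.

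## 6 Conclusion and Future Work

The SPIBB policy can be kept current at all states, after every baseline trajectory, in near-linear expected total time. Under SETH, this is impossible for arbitrary orderings.

Three questions remain: i) whether the factor $H^3$ can be reduced; ii) where the exponent of $1/\epsilon$ lies between $1/2$ and $1$ for bounded thresholds; iii) whether a deterministic algorithm can match Theorem 3.3.

## References

A. Abboud and V. Vassilevska Williams. 2014. "Popular Conjectures Imply Strong Lower Bounds for Dynamic Problems." *FOCS*.

B. Bahmani, A. Chowdhury, and A. Goel. 2010. "Fast Incremental and Personalized PageRank." *PVLDB*, 4, 3.

F. Bianchi, A. Castellini, E. Zorzi, T. D. Simão, M. T. J. Spaan, and A. Farinelli. 2025. "Scaling Safe Policy Improvement: Monte Carlo Tree Search and Policy Iteration Strategies." *JAIR*, 84, Article 22.

A. Castellini, F. Bianchi, E. Zorzi, T. D. Simão, A. Farinelli, and M. T. J. Spaan. 2023. "Scalable Safe Policy Improvement via Monte Carlo Tree Search." *ICML*.

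S. Dahlgaard. 2016. "On the Hardness of Partially Dynamic Graph Problems and Connections to Diameter." *ICALP*.

W. Hoeffding. 1963. "Probability Inequalities for Sums of Bounded Random Variables." *JASA*, 58.

R. Laroche, P. Trichelair, and R. Tachet des Combes. 2019. "Safe Policy Improvement with Baseline Bootstrapping." *ICML*.

A. W. Moore and C. G. Atkeson. 1993. "Prioritized Sweeping: Reinforcement Learning with Less Data and Less Time." *Machine Learning*, 13.

C. Papadimitriou and B. Peng. 2023. "The Complexity of Non-Stationary Reinforcement Learning." arXiv:2307.06877.

M. Petrik, M. Ghavamzadeh, and Y. Chow. 2016. "Safe Policy Improvement by Minimizing Robust Baseline Regret." *NeurIPS*.

A. L. Strehl, L. Li, and M. L. Littman. 2006. "Incremental Model-Based Learners with Formal Learning-Time Guarantees." *UAI*.

P. S. Thomas, G. Theocharous, and M. Ghavamzadeh. 2015. "High Confidence Policy Improvement." *ICML*.

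H. van Seijen and R. S. Sutton. 2013. "Planning by Prioritized Sweeping with Small Backups." *ICML*.

H. Wang, Z. Wei, J. Gan, S. Wang, and Z. Huang. 2020. "Personalized PageRank to a Target Node, Revisited." *KDD*.

P. Wienhöft, M. Suilen, T. D. Simão, C. Dubslaff, C. Baier, and N. Jansen. 2023. "More for Less: Safe Policy Improvement with Stronger Performance Guarantees." *IJCAI*.

R. Williams. 2005. "A New Algorithm for Optimal 2-Constraint Satisfaction and Its Implications." *Theoretical Computer Science*, 348.

H. Zhang, P. Lofgren, and A. Goel. 2016. "Approximate Personalized PageRank on Dynamic Graphs." *KDD*.

## A Theoretical Analysis: Complete Proofs

### A.1 Notation and Standard Facts

Let $\mathbb E_{t-1}$ condition on everything before record $t$. This includes the algorithm's past draws and the unordered content of the current block. Define
$$w_t(s,a)=\frac{N_t(s,a)-N_{t-1}(s,a)}{N_t(s,a)},\qquad \lambda_t=\max_{s,a}\ \mathbb E_{t-1}\,w_t(s,a),$$
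with $0/0=0$. We write $x^+=\max(x,0)$.

**Fact A.1 (Hoeffding 1963).** A sum of $j$ independent $[0,1]$-valued variables deviates from its mean by at least $x$ with probability at most $2e^{-2x^2/j}$. The expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement.

**Fact A.2 (Ville's inequality).** A nonnegative supermartingale starting at $1$ ever reaches $x>0$ with probability at most $1/x$.

**Fact A.3 (Orthogonal Vectors; Williams 2005).** Assume SETH for randomized algorithms, and fix $\nu\in(0,1]$ and $c>0$. Let $X,Y\subseteq\{0,1\}^d$, with $|X|=n$, $|Y|=\lceil n^\nu\rceil$ and $d=\lceil\log_2^2n\rceil$. No bounded-error algorithm decides in time $O(n^{1+\nu-c})$ whether some $x\in X$ and $y\in Y$ are orthogonal. The case $\nu<1$ follows from $\nu=1$ by splitting $Y$ into groups.

### A.2 Stability

**Lemma A.4.** *On a $k$-block stream, $\mathbb E\sum_t\lambda_t\le\Lambda$.*

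*Proof.* Condition on the start of a block of $r\le L$ records. Fix a state-action pair, and let $x_1,\dots,x_r$ be its counts in those records. Let $C_j$ be its total count in the first $j$ arrivals of the block. For integers $c\ge0$, put
$$h(c)=\sum_{i=1}^r\frac{x_i}{c+x_i}.$$
This function is nonincreasing and tends to zero. After $j$ arrivals, the pair's count is at least $C_j$ and the next record is uniform among the remaining $r-j$. The conditional mean of the next $w_t$ is therefore at most $h(C_j)/(r-j)$.

Fix $1\le j<r$ and $u>0$. We claim that
$$\mathbb P\big(h(C_j)>ur/j\big)\le e^{1-u/2}.\tag{3}$$
Let $c$ be the largest nonnegative integer with $h(c)>ur/j$. If there is none, the event is empty. Otherwise the event is $C_j\le c$.

Let $W$ be the sum of $x_i/(c+x_i)$ over the first $j$ arrivals. The event implies $W\le1$, whereas $\mathbb EW=jh(c)/r>u$. Since $e^{-x}\le1-x/2$ on $[0,1]$, Fact A.1 gives $\mathbb Ee^{-W}\le e^{-u/2}$. Markov's inequality proves (3).

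At most $G$ pairs occur in the block. A union bound and integration give
$$\mathbb E\max_{\text{pairs}}h(C_j)\le\frac rj\int_0^\infty\min(1,Ge^{1-u/2})\,du=\frac rj(2\ln G+4).$$
The first record has $\lambda_t\le1$. Hence the block contributes at most
$$1+(2\ln G+4)\sum_{j=1}^{r-1}\Big(\frac1j+\frac1{r-j}\Big)\le1+(4\ln G+8)(1+\ln L).$$
Summing over blocks completes the proof. □

**Lemma A.5 (One-sided perturbation).** *Let $f,g\in[-1,1]^S$ be random, with $f$ determined before record $t$. Then*
$$\big\|\mathbb E_{t-1}(\mathcal L_{t-1}f-\mathcal L_tg)^+\big\|\le2\lambda_t+\gamma\big\|\mathbb E_{t-1}(f-g)^+\big\|.$$

*Proof.* Let $\pi\in\Pi_{t-1}$ be greedy for $f$, with a fixed rule for ties. Set
$$P(s,s')=\sum_a\pi(s,a)T_{t-1}(s'\mid s,a),\qquad u(s)=\sum_a\pi(s,a)w_t(s,a).$$
Each new row is a mixture of the old row and the record's empirical row, with weight $w_t(s,a)$ on the latter. Since $\|g\|\le1$, this gives $\mathcal L_t^\pi g\ge\mathcal L_{t-1}^\pi g-2u$. Also $\pi\in\Pi_t$, so
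$$\mathcal L_{t-1}f-\mathcal L_tg\ \le\ \mathcal L_{t-1}^\pi f-\mathcal L_t^\pi g\ \le\ 2u+\gamma P(f-g)^+.$$
The right side is nonnegative, so it also bounds the positive part of the left side.

Both $\pi$ and $P$ are determined before record $t$, and the rows of $P$ sum to at most one. Taking $\mathbb E_{t-1}$ and then the maximum over states proves the claim. □

**Proof of Theorem 3.1.** Apply Lemma A.5 to the fixed points $f=V_{t-1}$ and $g=V_t$. Rearranging gives $\|\mathbb E_{t-1}(V_{t-1}-V_t)^+\|\le2H\lambda_t$. For a sequence in $[-1,1]$, the total increase exceeds the total decrease by at most $2$. The result follows from Lemma A.4. □

### A.3 Analysis of RS-SPIBB

Call one execution of lines 7–11 a *step*.

**Proof of Theorem 3.2.** The table stays in $\theta\mathbb Z\cap[-1,1]$. Both $v$ and $y$ only decrease during Lower and only increase during Raise. Each state therefore moves at most $2/\theta$ times per call.

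A step at $s$ requires a change of $y(s)$ since $z(s)$ was last set. Such a change comes from the record or from a move at a successor. Hence both loops terminate, and the number of steps over the whole stream is at most
$$L+2LG/\theta\le3U^2/\theta.\tag{4}$$

We show by induction that $v\le y+\eta$ between records. It holds for $v\equiv-1$. Raise preserves it, because $y$ only increases and each raised entry satisfies $v(s)\le y(s)$.

After line 3 we thus have $v\le z+\eta$. Line 10 preserves this inequality throughout Lower. At the end of Lower, $z\le y$, so $v\le y+\eta$ again.

At the end of Raise, also $y<v+\theta\le v+\eta$. Thus $\|\mathcal L_tv-v\|\le\eta$. Since $\mathcal L_t^{\hat\pi_t}v=\mathcal L_tv$, contraction puts both $V_t$ and $V_t^{\hat\pi_t}$ within $H\eta=\epsilon/2$ of $v$. Finally, $V_t\ge V_t^{\pi_0}$ because $\pi_0\in\Pi_t$. □

**Lemma A.6.** *On any stream, the probability that the safeguard is ever used is at most $1/U$.*

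*Proof.* In a step, $J/\theta$ is a sum of independent Bernoulli variables, all but one equal to $1$, with total mean $(1+\alpha)\Delta/\theta$. Conditionally on everything before the draw,
$$\mathbb E\,e^{\alpha(\Delta-J)/\theta}\le\exp\Big(\frac\Delta\theta\big(\alpha-(1+\alpha)(1-e^{-\alpha})\big)\Big)\le1.\tag{5}$$
The last inequality is equivalent to $1+\alpha\le e^\alpha$.

Define the *excess* at $s$ as $v(s)-z(s)$ from line 3 to the end of Lower, and as $v(s)-y(s)$ at other times. It starts nonpositive. A step at $s$ adds $\Delta-J$ to it, unless clipping or the safeguard makes it nonpositive. Every other operation either does not increase it or makes it nonpositive.

Consequently, if the safeguard is used at $s$, then $\sum(\Delta-J)>\eta$ over some run of consecutive steps at $s$.

Fix the index, among all steps of the algorithm, of the first step in such a run. By (5), the exponential of $\alpha/\theta$ times the running sum at that state is a nonnegative supermartingale. By Fact A.2, the sum ever exceeds $\eta$ with probability at most $e^{-\alpha\eta/\theta}\le e^{-\ell}$.

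Using (4), the total probability is at most
$$\frac{3U^2}{\theta}e^{-\ell}\le\frac{15U^2H^2}{\epsilon}\,\ell e^{-\ell}\le\frac{15U^2H^2}{\epsilon}\,e^{-\ell/2}\le\frac1U.\qquad\square$$

**Lemma A.7.** *Let $D_t(s)$ be the total decrease of $v(s)$ during record $t$. Let $\rho_t$ be the conditional probability, before that record, that the safeguard is used during it. Then*
$$\|\mathbb E_{t-1}D_t\|\le6H\lambda_t+4H\rho_t.$$

*Proof.* Let $v$ be the table before the record. Since $y$ only decreases during Lower, $z(s)$ moves from $\mathcal L_{t-1}v(s)$ to the minimum of this number and $\mathcal L_t(v-D_t)(s)$. Summing over the steps at $s$ gives
$$\sum\Delta=\big(\mathcal L_{t-1}v-\mathcal L_t(v-D_t)\big)^+(s).$$
Each $J$ has conditional mean $(1+\alpha)\Delta$, and the number of steps is bounded. Hence $\mathbb E_{t-1}\sum J=(1+\alpha)\mathbb E_{t-1}\sum\Delta$.

If the safeguard is not used, then $D_t(s)\le\sum J$. In every case $D_t(s)\le2$. Writing $b=\|\mathbb E_{t-1}D_t\|$, Lemma A.5 with $f=v$ and $g=v-D_t$ yields
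$$b\le(1+\alpha)(2\lambda_t+\gamma b)+2\rho_t.$$
Now use $1+\alpha\le3/2$ and $(1+\alpha)\gamma\le1-1/(2H)$. □

**Proof of Theorem 3.3.** Fix a block. Give weight $1+\deg(s)$ to each state observed by its end, with degrees measured at its end. The weights are determined by the content of the block and the earlier data, and they sum to at most $3G$.

Each move has size at least $\theta$, so $s$ moves at most $(2+2\sum_tD_t(s))/\theta$ times in the block. By Lemma A.7, the block's expected contribution to the sum in (2) is at most
$$\frac{3G}\theta\Big(2+\mathbb E\sum_{t\text{ in the block}}(12H\lambda_t+8H\rho_t)\Big).$$
Initialization contributes at most $6G/\theta$.

There are at most $U$ records, so Lemma A.6 gives $\mathbb E\sum_t\rho_t\le1$. With Lemma A.4, the expected sum in (2) is $O(GH\Lambda/\theta)$. Substitute $\Lambda=O(k\log^2U)$ and $1/\theta=O(H^2\epsilon^{-1}\log(UH/\epsilon))$.

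For independent trajectories, condition on their multiset. Then $k=1$, and with an empty initial table we may take $G\le L$. □

### A.4 Proof of Theorem 4.1

Take an instance of Fact A.3. We may assume that $X$ contains no zero vector. In the constructions below, the baseline is uniform over the listed actions and gives all other actions probability zero. Unspecified rewards are zero. Two states $\bot$ and $\top$ have no outgoing data and have values $0$ and $1/2$.

**Common part.** Create $s_0$ and a state for each $x\in X$, each coordinate $j$, and each $y\in Y$.

- At $s_0$, there is one action leading to each $x$.
- At $x$, there is one action, whose successors are the coordinates $j$ with $x_j=1$.
- At $j$, there is one action leading to $\bot$ and one leading to each $y$ with $y_j=0$.

Each of these $O(nd)$ triples has initial count $N_\wedge$.

Say that $y$ *leads by* $\mu$ at time $t$ if $V_t(y)$ exceeds both zero and every other $V_t(y')$ by at least $\mu$. In that case $V_t(j)=\gamma V_t(y)$ if $y_j=0$, and $V_t(j)\le\gamma(V_t(y)-\mu)$ otherwise. It follows that
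$$Q_t(s_0,x)=\frac{V_t(y)}8\ \text{ if }x\perp y,\qquad Q_t(s_0,x)\le\frac{V_t(y)}8-\frac\mu{8d}\ \text{ otherwise.}$$
Set $\epsilon=\mu/(32d)$. If some $x$ is orthogonal to the leading $y$, the algorithm names one with probability at least $3/4$. Its answer can be checked in time $O(d)$.

It suffices to build streams in which, with probability at least $0.98$, every $y$ leads at a time known to the reduction. Stopping the algorithm after twenty times its expected time bound then gives an Orthogonal Vectors algorithm with no false positives and success probability above $2/3$.

**(a)** Take $|Y|=n$ and $N_\wedge=1$. Each $y$ has one action, initially unobserved. For each $y$ in turn, stream $y\to\top$ and then $y\to\bot$, each as a block of its own.

The value of $y$ goes from $0$ to $1/4$ to $1/8$. It therefore leads by $1/8$ between its two records. Here $k=L=2n$, $G=\tilde O(n)$ and $1/\epsilon=O(d)$. The time is $\tilde O(n^{1+\kappa})$, so Fact A.3 forces $\kappa\ge1$.

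**(b)** Take $Y=\{y^1,\dots,y^q\}$ with $q=\lceil n^{1/3}\rceil$. Let $B=\lceil2(q+1)\ln(100q^2)\rceil$ and $N_\wedge=qB$. State $y^i$ has two actions leading to $\bot$:

- a negative action, with reward $-i/(2q)$ and initial count $N_\wedge$;
- a positive action, with reward $i/(2q)$ and initial count $N_\wedge-iB$.

Its value is $0$ while the positive action is bootstrapped, and $i/(2q)$ afterwards.

The stream is one block containing $(q+1)B$ copies of each positive transition. Generate its order from independent uniform arrival times in $[0,q+1]$.

By time $i+1/2$, the number of arrived copies of a given transition has mean $(i+1/2)B$. By Fact A.1, it lies strictly between $iB$ and $(i+1)B$ except with probability $2e^{-B/(2(q+1))}\le1/(50q^2)$.

With probability at least $0.98$, this holds for all $q$ transitions and all $i\in\{1,\dots,q\}$. At time $i+1/2$, exactly the first $i$ positive actions are then non-bootstrapped, so $y^i$ leads by $1/(2q)$.

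Here $L=\tilde O(q^3)=\tilde O(n)$, $G=\tilde O(n)$ and $1/\epsilon=O(qd)$. The time is $\tilde O(nq^\beta)$, so $\beta\ge1$.

**(c)** Keep $q$ and $Y$ as in (b), and take $N_\wedge=1$. Put $u_i=i/(q+i)$ for $0\le i\le q$. Add a state $c$ with one action and $q$ initial transitions to $\bot$. The stream consists of $q$ copies of $c\to\top$, so $V_t(c)=u_t/4$.

State $y^i$ has one action, with reward $-u_i^2/16$, with $i$ initial transitions to $c$, and with $q$ initial transitions to $\bot$. Then
$$V_t(y^i)=\frac{u_t^2-(u_t-u_i)^2}{16}.$$
Consecutive $u_i$ differ by at least $1/(4q)$, and $u_0=0$. Hence $y^t$ leads by $1/(256q^2)$ at time $t$.

The initial counts sum to $O(nd+q^2)=\tilde O(n)$. The time is $\tilde O(nq^{2\beta})$, so $\beta\ge1/2$. □

### A.5 Proof of Proposition 4.2

We use the same conventions for the baseline, unspecified rewards and $\bot$. Let $\tau=300K$ and $t_i=\tau+2i$. The stream has $\tau+2K+1\le1.01\tau$ records.

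For each $i\in\{1,\dots,K\}$, create a separate chain $c_1\to c_2\to c_3\to c_4\to\bot$. Its states have one action each, and each displayed transition has initial count $100\tau$. A hub has one observed action leading to each chain's $c_1$. A further $K^2$ states each have one observed transition to the hub. All these states initially have value zero.

Every record is the same batch of $4K$ transitions. It contains one transition from each $c_j$ of each chain to a private terminal state with reward $\sigma_j$. The backup at $c_j$ after record $t$ is
$$p(t)\,v(c_{j+1})+\phi(t)\,\sigma_j,\qquad p(t)=\frac{100\tau\gamma}{100\tau+t},\quad\phi(t)=\frac{\gamma t}{100\tau+t},$$
where $c_5=\bot$. In chain $i$, choose
$$\sigma_2=2\sigma_1=\frac\eta{\phi(t_i-1/2)},\qquad\sigma_4=2\sigma_3=-\frac\eta{\phi(t_i+1/2)}.$$
These rewards have magnitude below $1-\gamma$.

Measure values in units of $\eta$. For $\tau\le t\le1.01\tau$, we have $p(t)\in[0.98,0.99]$. In the same range, the four terms $\phi(t)\sigma_j$ are within one percent of $\tfrac12,\,1,\,-\tfrac12,\,-1$, respectively. The backups in chain $i$ are then forced:

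1. Before $t_i$, no residual exceeds $1$ in magnitude.
2. At $t_i$, only $c_2$ crosses the threshold, and it moves into $(1,1.01]$. This triggers $c_1$, which moves into $[1.47,1.51]$.
3. At $t_i+1$, only $c_4$ crosses the threshold, and it moves into $[-1.01,-1)$. In turn, $c_3$ moves into $[-1.51,-1.47]$, $c_2$ into $[-0.51,-0.43]$, and $c_1$ into $[-0.1,0.1]$.
4. Afterwards all residuals in the chain stay below $0.04$ in magnitude.

The hub's backup is therefore at least $1.45$ after each record $t_i$, and lies in $[-0.1,0.1]$ after each record $t_i+1$. Each of these $2K$ changes has size at least $1.35$ and triggers the hub. Since $0.99\cdot1.35>1$, it also triggers all $K^2$ predecessors of the hub.

This gives at least $2K^3$ backups, while the initial dataset and the stream each contain $O(K^2)$ transitions. □
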